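# STABLE NONNEGATIVE INERTIA NEEDS ALMOST LOGARITHMICALLY MANY TERMS TO ACCELERATE A FORWARD-BACKWARD-FORWARD METHOD FOR SECTORIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many inertial terms a multi-inertial forward-backward-forward method needs in order to accelerate. The inclusions are strongly monotone with condition number $\kappa$, and sectorial with a fixed half-angle $\phi\in(0,\pi/2)$. The inertial coefficients are nonnegative, the extrapolation amplifies an increment by at most a fixed factor, and the stepsizes are at most the inverse Lipschitz constant. For each large $\kappa$ we construct one problem in Hilbert space on which every such run with $b$ terms needs at least $\kappa\exp(-O(\sqrt{b\log\kappa\log\log\kappa}))$ iterations to halve the error. The coefficients may vary with the iteration and may be chosen with full knowledge of the problem. Conversely, $O(\log\kappa)$ terms halve the error within $\kappa^\gamma$ iterations on the whole class, for any fixed $\gamma>\pi/(2\pi-2\phi)$ and large $\kappa$. This determines the number of terms needed for polynomial acceleration up to a factor $\log\log\kappa$. For affine equations, one term suffices.

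2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C60.

*Key words and phrases.* Forward-backward-forward algorithm, multi-inertial extrapolation, sectorial operator, lower bound, acceleration.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space, and $\mathcal J_\lambda^{\mathcal G}=(I+\lambda\mathcal G)^{-1}$ is the resolvent of a maximal monotone operator $\mathcal G$. We fix an angle $\phi\in(0,\pi/2)$ and put
$$p=2-\frac{2\phi}{\pi}\in(1,2).$$
A Lipschitz map $\mathcal A:\mathcal H\to\mathcal H$ is called *$\phi$-sectorial* if, on every ellipse $\gamma(t)=x+u\cos t+v\sin t$,
$$\Big|\int_0^{2\pi}\langle\mathcal A\gamma,\gamma'\rangle\,dt\Big|\le\tan\phi\int_0^{2\pi}\langle\mathcal A\gamma,\gamma-x\rangle\,dt. \tag{1.1}$$
For a $C^1$ map this means that every Jacobian $B$ satisfies
$$|\langle Bu,v\rangle-\langle Bv,u\rangle|\le\tan\phi\,(\langle Bu,u\rangle+\langle Bv,v\rangle),\qquad u,v\in\mathcal H. \tag{1.2}$$
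Equivalently, the numerical range of $B$ lies in $\{|\arg\zeta|\le\phi\}$. A set-valued operator is *$\phi$-sectorial* if there are $\phi$-sectorial Lipschitz maps $\mathcal A_n$ such that each point of its graph is a limit of points $(x_n,\mathcal A_nx_n)$.

The limiting angles $0$ and $\pi/2$ correspond to convex minimization and to general monotone problems. If $\mathcal F$ is Lipschitz and $\phi$-sectorial and $f$ is proper, convex and lower semicontinuous, Moreau regularization shows that $\mathcal F+\partial f$ is $\phi$-sectorial. Further examples appear in Remark 3.4.

The variational inclusion problem asks for $z^*\in\mathcal H$ with
$$0\in(\mathcal F+\mathcal G)z^*, \tag{1.3}$$
where $\mathcal F$ is monotone and $L$-Lipschitz and $\mathcal G$ is maximal monotone. For $\kappa\ge1$, let $\mathcal P(\phi,L,\kappa)$ be the class of these problems in which $\mathcal F+\mathcal G$ is $\phi$-sectorial and $(L/\kappa)$-strongly monotone. Tseng's forward-backward-forward (FBF) method [26] halves the distance to $z^*$ in $O(\kappa)$ iterations.

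Inertial extrapolation goes back to Polyak [22], and Alvarez and Attouch [2] carried it over to monotone operators. In convex minimization, adding a single nonnegative inertial term to the gradient step replaces $\kappa$ by $\sqrt\kappa$ [20]. Examples in which one term does not help [23] have encouraged the use of several terms [8, 11, 16]. Inkrong and Cholamjiak [13] combine FBF with $b$ nonnegative, iteration-dependent inertial terms, and prove weak convergence for summable coefficients. In their experiments the performance stops improving at $b=3$.

This raises a basic question. If the coefficients are chosen as well as possible, does some fixed number of terms deliver all the acceleration that such extrapolation can give?

For sectorial inclusions the answer is no, however small $\phi>0$ is. We consider runs started at rest, with nonnegative coefficients, stepsizes at most $1/L$, and the stability bound (2.2). That bound holds for summable coefficients, and also whenever the coefficients of each iteration sum to at most one. We prove the following.

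- On one explicit infinite-dimensional problem in $\mathcal P(\phi,L,\kappa)$, every such run with a fixed stability bound and $b=o(\log\kappa/\log\log\kappa)$ terms needs at least $\kappa^{1-o(1)}$ iterations to halve the error (Theorem 2.2). The problem is fixed before the coefficients, so self-adaptive rules, restarts and random choices are covered.
- Explicit periodic coefficients with $O(\log\kappa)$ terms attain every exponent above $1/p$ on the whole class (Theorem 2.4 and Corollary 3.1).
- For affine equations, one term already gives an exponent below $1$ (Proposition 3.3). Thus the lower bound cannot be proved with linear equations.

The closest earlier results are of two kinds. The first kind uses linear problems: the theory of multistep methods [21], lower bounds for stationary iterations [3], and the spectral analysis of games in [5], whose nonlinear convergence results are local. The second kind uses nonlinear convex problems to limit a particular method, namely the heavy ball with constant parameters [12], or gradient descent with a prescribed stepsize schedule [18]. We know of no earlier lower bound of this type for an arbitrary fixed number of inertial terms with problem-dependent, varying coefficients. On the positive side, Lee, Ryu and Yun [14] accelerate monotone equations using separate oracles for a gradient part and a remainder. Theorem 2.4 uses no such decomposition.

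Several ideas in the proofs are borrowed. Condition (2.2) is a form of Dahlquist's zero-stability [10]. Lemma 2.1 is in the spirit of Blackwell's decomposition of nonhomogeneous Markov chains [6]. Estimating the growth of an entire function by partitioning an interval is familiar from canonical systems [25]. The upper bound combines momenta with different damping rates, as in [17], with the multiplier and continuation method of [15, 19, 27]. The sampling step in Lemma 2.3 is a classical Yosida argument [7].

We will use the following two results.

**Lemma 1.1** (two-constants theorem, see [24, Section 4.3]). *Let $f$ be entire, $B_0>0$ and $B_1\ge1$. Suppose that $|f|\le B_0B_1$ on $\{|\zeta|\le R\}$, and that $|f|\le B_0$ on the part of this disc where $|\arg\zeta|\le\phi$. Then*
$$|f(-x)|\le B_0B_1^{\,2(x/R)^{1/p}},\qquad 0<x<R.$$

Indeed, $(-\zeta/R)^{1/p}$ maps the rest of the disc onto a half-disc. Its circular arc has harmonic measure $\frac4\pi\arctan y\le2y$ at $y\in(0,1)$.

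**Lemma 1.2** ([9]). *If $B$ is a bounded operator on a complex Hilbert space and $f$ is a polynomial, then $\|f(B)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $B$.*

## 2. Algorithms and convergence analysis

We study the iteration of [13], started at rest. The stepsize rule is left free, and the relaxation parameter may equal $0$ or $1$.

**Algorithm 2.1.** *Take $b\in\mathbb N$ and $u_1=y_0=\dots=y_{1-b}=x_0\in\mathcal H$. For $k\ge1$, choose $\lambda_k\in(0,1/L]$, $\beta_k\in[0,1]$ and $\theta_{1,k},\dots,\theta_{b,k}\ge0$.*

***Step 1.*** $\;w_k=\mathcal J^{\mathcal G}_{\lambda_k}(u_k-\lambda_k\mathcal Fu_k)$.

***Step 2.*** $\;y_k=(1-\beta_k)u_k+\beta_k\big(w_k+\lambda_k(\mathcal Fu_k-\mathcal Fw_k)\big)$.

***Step 3.*** $\;u_{k+1}=y_k+\sum_{s=1}^b\theta_{s,k}(y_{k-s+1}-y_{k-s})$.

Put $a_k=\beta_k\lambda_k$ and
$$g_k=\lambda_k^{-1}(u_k-w_k)-\mathcal Fu_k+\mathcal Fw_k\in(\mathcal F+\mathcal G)w_k,$$
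so that $y_k=u_k-a_kg_k$. Define $\Theta_{kj}=0$ for $k<j$, $\Theta_{jj}=1$, and
$$\Theta_{k+1,j}=\sum_{s=1}^b\theta_{s,k}\Theta_{k+1-s,j},\qquad k\ge j.$$
Then $y_k-y_{k-1}=-\sum_{j\le k}\Theta_{kj}a_jg_j$, and hence
$$u_k=x_0-\sum_{j<k}H_{kj}g_j,\qquad H_{kj}:=a_j\sum_{i=j}^k\Theta_{ij}. \tag{2.1}$$
For $k\ge j$, the number $H_{kj}$ is nondecreasing in $k$ and at least $a_j$. We call a run *$M$-stable* if
$$\Theta_{kj}\le M\qquad\text{for all }k\ge j\ge1. \tag{2.2}$$
By induction, (2.2) holds with $M=\prod_k\max\{1,\sum_s\theta_{s,k}\}$ whenever this product is finite.

Intervals of indices are intervals of integers, and $|J|$ denotes cardinality. For weights $\nu_j$ we write $\nu(J)=\sum_{j\in J}\nu_j$. The *speed* on $J$ is
$$v(J)=\max_{k\in J}\sum_{j\in J}\Theta_{kj}a_j.$$
The first lemma shows that a fast run with few terms contains a window in which momentum accumulates and persists, while the speed on the cells of a partition is much smaller.

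**Lemma 2.1.** *Assume (2.2) and $0\le a_j\le1$. Let $\delta\in(0,1]$, $K\ge4bM$ and $V\ge N^\delta(8K)^{b+2}$. If $|I|\le N$ and $v(I)\ge V$, then there are an interval $W\subset I$ and weights $0\le\nu_j\le bMa_j$ on $W$, with total $S=\nu(W)\in[K^3,2bV]$, such that:*

(i) *$H_{kj}\ge(k-j)\nu_j/(2b^2M)$ for $j<k$ in $W$;*

(ii) *$\nu(J)\le S(|J|/|W|)^\delta$ for every interval $J\subset W$;*

(iii) *$W$ has a partition into at most $17bMK$ intervals $J$ with $v(J)\le S/K$.*

*Proof.* Give the edge from $k+1-s$ to $k+1$ the weight $\theta_{s,k}$, and give a path the product of its edge weights. Then $\Theta_{kj}$ is the total weight of the paths from $j$ to $k$. For $Z\subset\mathbb N$, let $\Theta^Z_{kj}$ count only the paths with no vertex in $Z$, and define $v^Z$ accordingly. A *block* is a set of $b$ consecutive integers. No path can jump over a block.

A *configuration of order $n$* consists of an interval $I_n$, a set $Z$ and nonnegative weights $\nu_j$ on $I_n$ such that:

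(a) every block in $I_n$ contains at least $n$ points of $Z$;

(b) $(\Theta_{kj}-\Theta^Z_{kj})a_j\le4bM\nu_j$ for $j,k\in I_n$;

(c) $\nu_j\le\sum_{i=1}^n\Theta_{e_i,j}a_j$ on $I_n$, for some indices $e_1,\dots,e_n\ge\max I_n$.

The triple $(I,\emptyset,0)$ has order $0$.

*Extension step.* Suppose that an interval $J\subset I_n$ satisfies $v^Z(J)\ge X\ge4bM$. We claim that $n<b$, and that there is a configuration $(I_{n+1},Z',\nu')$ of order $n+1$ with $I_{n+1}\subset J$ and $\nu'(I_{n+1})\ge X/4$.

Shrink $J=[l,e]$ to a minimal interval with $v^Z(J)\ge X$. Deleting $l$ lowers the speed by at most $M$, so $v^Z(J)\le2X$. Deleting $e$ shows that the weights $\omega_j=\Theta^Z_{ej}a_j$ satisfy $\omega(J)\ge X$. Let $l'$ be the least index with $\omega([l,l'-1])\ge X/2$, and put $I_{n+1}=[l',e]$. Since $\omega_j\le M$, we have $\omega(I_{n+1})\ge X/4$ and $|I_{n+1}|\ge b$.

If $B\subset I_{n+1}$ is a block, every path from $[l,l'-1]$ to $e$ meets $B$. Therefore
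$$\frac X2\le\sum_{i\in B}\Theta^Z_{ei}\sum_{j\in J}\Theta^Z_{ij}a_j\le2X\sum_{i\in B}\Theta^Z_{ei}.$$
Thus $B$ meets the set $Y=\{i\in I_{n+1}:\Theta^Z_{ei}\ge1/(4b)\}$, which is disjoint from $Z$. Put $Z'=Z\cup Y$, $\nu'=\nu+\omega$ and $e_{n+1}=e$. Then (a) and (c) hold, and (a) forces $n+1\le b$.

For (b), let $\pi_{ij}$ be the total weight of the paths from $j$ to $i\in Y$ that avoid $Z$ and meet $Y$ only at $i$. Splitting paths at their first vertex in $Y$ gives
$$\Theta^Z_{kj}-\Theta^{Z'}_{kj}=\sum_{i\in Y}\Theta^Z_{ki}\pi_{ij}\le4bM\sum_{i\in Y}\Theta^Z_{ei}\pi_{ij}\le4bM\,\Theta^Z_{ej}.$$
This proves the claim.

*Iteration.* Apply the extension step first with $J=I$ and $X=V$. All later intervals and all the indices $e_i$ lie in the minimal interval selected at this first step, whose speed is at most $2V$. By (c), every later total weight is at most $2bV$.

We maintain the inequality
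$$\frac{\nu(I_n)}{|I_n|^\delta}\ge\frac{V}{4N^\delta(8K)^{n-1}}, \tag{2.3}$$
which holds for $n=1$. Its right side is at least $K^3$ for $n\le b$.

Given a configuration satisfying (2.3), choose an interval $W\subset I_n$ maximizing $\nu(W)/|W|^\delta$. Then (ii) holds and $S=\nu(W)\ge K^3$. By (c), $\nu_j\le bMa_j\le S/(16bMK)$. We can therefore split $W$ greedily into at most $16bMK+1$ intervals $J$ with $\nu(J)\le S/(8bMK)$. By (b), each of them satisfies
$$v(J)\le v^Z(J)+\frac S{2K}.$$
If one has $v^Z(J)>S/(2K)$, the extension step with $X=S/(2K)$ gives a configuration of order $n+1$ satisfying (2.3). The order cannot exceed $b$, so the process stops at a window satisfying (iii).

It remains to prove (i). For each block $B\subset[j,k]$ and each index $e$ in (c), we have $\Theta_{ej}\le M\sum_{i\in B}\Theta_{ij}$. Also $\Theta_{ej}\le M\Theta_{jj}$. Hence
$$\sum_{i=j}^k\Theta_{ij}\ge\max\Big\{1,\Big\lfloor\frac{k-j+1}b\Big\rfloor\Big\}\frac{\Theta_{ej}}M\ge\frac{k-j}{2bM}\,\Theta_{ej}.$$
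Multiply by $a_j$ and sum over the at most $b$ indices $e$. □

We can now prove the main result.

**Theorem 2.2.** *There are constants $\kappa_0$ and $C$, depending only on $\phi$, with the following property. For all $L>0$ and $\kappa\ge\kappa_0$, there are a separable Hilbert space, a problem in $\mathcal P(\phi,L,\kappa)$ with $\mathcal G=0$, and a point $x_0$ with $\|x_0-z^*\|=1$, such that for every $b\in\mathbb N$, every $M\ge1$ and every $M$-stable run of Algorithm 2.1 from $x_0$,*
$$\|y_k-z^*\|>\frac12\qquad\text{whenever}\quad k\le\kappa\exp\Big(-C\sqrt{b\,\log\kappa\,\log(M\log\kappa)}\Big).$$

The operator has three components. The first is a slowly decaying coordinate $\xi$. The second is a clock $\tau$, which keeps exciting previously untouched linear modes. These modes form the third component, and their norm pushes $\xi$ back up. We show that a rapid fall of $\xi$ would make some mode too large to be compatible with that fall.

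*Proof.* **The problem.** By scaling, take $L=1$. Let $\kappa_0=\max\{64,2/\sin\phi\}$, and put
$$m=\frac2\kappa,\qquad\varepsilon=\frac{\sin\phi}{2\kappa}.$$
Thus $m\le1/32$ and $\kappa^{-2}\le\varepsilon\le m/4$. Let $\Sigma=\{\zeta\in\mathbb C:|\zeta|\le1/8,\ |\arg\zeta|\le\phi\}$. Let $D$ be the closed $\varepsilon$-neighbourhood of $m+\Sigma$, so that $|\zeta|\le1/4$ on $D$.

Let $\mathcal Z$ be the space of complex square-integrable functions $z(\zeta,t)$ on $D\times(0,\infty)$, for area measure times $dt/t$. We regard it as a real Hilbert space. For $\tau\in\mathbb R$, let $\chi(\tau)\in\mathcal Z$ be the function
$$(\zeta,t)\mapsto\chi_t(\tau):=\min\{(\tau-t)_+,\,t\}.$$
Its derivative in $\tau$ is the indicator of $\tau/2<t<\tau$, whose norm is at most $1$. Hence $\chi$ is $1$-Lipschitz, and $\chi(0)=0$. On $\mathcal H=\mathbb R\times\mathbb R\times\mathcal Z$ define
$$\mathcal F(\xi,\tau,z)=\big(m\xi-\varepsilon\|z\|,\ \ m\tau-\varepsilon\xi,\ \ \zeta z-\varepsilon\chi(\tau)\big),\qquad x_0=(1,0,0). \tag{2.4}$$

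Write $\mathcal F=mI+\mathcal A_0+\mathcal E$, where $\mathcal A_0$ vanishes on the first two coordinates and multiplies $z$ by the point of $\Sigma$ nearest to $\zeta-m$. Then $\mathcal A_0$ satisfies (1.2), and $\mathcal E$ is $2\varepsilon$-Lipschitz. The map $\mathcal E$ changes each integral in (1.1) by at most $2\varepsilon\pi(\|u\|^2+\|v\|^2)$. The map $mI$ adds $m\pi(\|u\|^2+\|v\|^2)$ to the right integral and nothing to the left one. Since $m-2\varepsilon\ge1/\kappa$ and $2\varepsilon\le\kappa^{-1}\tan\phi$, the map $\mathcal F$ is $\phi$-sectorial and $(1/\kappa)$-strongly monotone. It is also $1$-Lipschitz, and $z^*=0$.

**Parameters.** Put
$$\delta=\sqrt{\frac{b\log(M\log\kappa)}{\log\kappa}},\qquad N=\lfloor\kappa^{1-C\delta}\rfloor,$$
with $C\ge1$. We must treat $k\le N$, so we may assume $N\ge1$. Then $\delta\le1$, $b\le\log\kappa$ and $M\le\kappa$. Set
$$h=\lceil25\log\kappa\rceil,\qquad\Lambda=8hbM,\qquad K=\Lambda^{\frac{4p}{(2-p)\delta}},\qquad V=\frac1{32mN}.$$
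Since $\log\Lambda=O(\log(M\log\kappa))$, we have $(b+2)\log(8K)=O_\phi(\delta\log\kappa)$. We fix $C=C(\phi)$ so large that $V\ge N^\delta(8K)^{b+2}$. Note also that
$$\sum_{j<k}H_{kj}\le MN^2\le\kappa^3,\qquad k\le N. \tag{2.5}$$

**The slow coordinate and the clock.** Here $w_k=u_k-\lambda_k\mathcal Fu_k$ and $g_k=\mathcal Fw_k$. Write $u_k=(\xi_k,\tau_k,z_k)$ and $w_k=(\xi_k',\tau_k',z_k')$. By (2.1), $\xi_k=T_k-O_k$, where
$$T_k=1+\varepsilon\sum_{j<k}H_{kj}\|z_j'\|,\qquad O_k=m\sum_{j<k}H_{kj}\xi_j'.$$
The sequence $T_k$ is nondecreasing. Let $k^*$ be the first $k\le N$ with $O_k>T_k/8$, or $N+1$ if there is none. We claim that, for $k<k^*$,
$$\tfrac12T_k\le\xi_k'\le2T_k,\qquad0\le\tau_k\le\tau_k'\le\tau_k+\varepsilon T_k,\qquad m\tau_k'\le\tfrac14\varepsilon T_k. \tag{2.6}$$

Assume (2.6) at all indices $j<k$. Then $\frac78T_k\le\xi_k\le T_k$. Moreover,
$$\tau_k=\sum_{j<k}H_{kj}(\varepsilon\xi_j'-m\tau_j'),\qquad\tfrac14\varepsilon T_j\le\varepsilon\xi_j'-m\tau_j'\le\varepsilon\xi_j', \tag{2.7}$$
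so $0\le m\tau_k\le\varepsilon O_k\le\varepsilon T_k/8$. Since $\|\chi(\tau_j')\|\le\tau_j'\le\xi_j'$,
$$\varepsilon\|z_k\|\le\tfrac14T_k+\varepsilon^2O_k/m, \tag{2.8}$$
which is at most $T_k$. Now (2.6) at index $k$ follows from
$$\xi_k'=(1-\lambda_km)\xi_k+\lambda_k\varepsilon\|z_k\|,\qquad\tau_k'=\tau_k+\lambda_k(\varepsilon\xi_k-m\tau_k).$$

For $k<k^*$, the first coordinate of $y_k$ is at least $(\frac78-2m)T_k>\frac12$. It therefore suffices to exclude $k^*\le N$.

Suppose $k^*\le N$, and put $T=T_{k^*}$. Formulas (2.7) and (2.8) use (2.6) only at earlier indices, so they also hold at $k^*$. By (2.5) and (2.6), $O_k\le2m\kappa^3T$ for $k\le k^*$. Hence
$$\|z_k\|\le\kappa^3T,\qquad k\le k^*. \tag{2.9}$$

Let $I=\{j\le k^*:T_j\ge\kappa^{-3}T\}$, an interval ending at $k^*$. The indices outside $I$ contribute at most $2mT\le T/16$ to $O_{k^*}$. Those in $I$ contribute at most $2mTNv(I)$. Since $O_{k^*}>T/8$, we obtain $v(I)\ge V$.

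Take $W$, $\nu$ and $S$ from Lemma 2.1, and put
$$l=\min W,\qquad r=\frac{32hb^2M(8h)^{1/\delta}}{S|W|},\qquad R=\frac{K^2}{8S|W|}.$$
The bounds $S|W|\le2bVN$ and $S\ge K^3$, together with the definitions of $\Lambda$ and $K$, give
$$m\le r,\qquad R\le\tfrac18,\qquad4r/R\le\Lambda^{3/\delta}K^{-2}<1. \tag{2.10}$$

**Modes first excited in $W$.** By (2.1) and (2.4),
$$z_k(\zeta,t)=\sum_{j<k}H_{kj}\Big[(-\zeta+\lambda_j\zeta^2)z_j(\zeta,t)+\varepsilon\chi_t(\tau_j')-\varepsilon\lambda_j\zeta\chi_t(\tau_j)\Big]. \tag{2.11}$$
Thus $z_k(\cdot,t)$ is a polynomial in $-\zeta$ with nonnegative coefficients. We use it for all $\zeta\in\mathbb C$. From now on, let
$$t\in[\tau_l+\varepsilon T_l,\ \tau_l+2\varepsilon T_l]. \tag{2.12}$$
This range lies in $(0,T_l]$, so its $dt/t$-measure is at least $\varepsilon$. By (2.7), the sequence $\tau_j$ is nondecreasing up to $k^*$. By (2.6), the forcing in (2.11) then vanishes for $j<l$. Hence $z_j(\cdot,t)=0$ for $j\le l$. We estimate one of the later polynomials in three ways.

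*At $\zeta=-r$.* Since $\nu_j\le bM\le S/(8h)$, there are consecutive intervals $P_0,\dots,P_{2h+1}\subset W$, starting at $l$, each of weight between $S/(8h)$ and $S/(4h)$. By Lemma 2.1(ii), each has length at least $|W|(8h)^{-1/\delta}$. Lemma 2.1(i) now yields
$$\sum_{j\in P_{2i-1}}H_{kj}\ge\frac2r,\qquad k\in P_{2i+1},\quad1\le i\le h.$$
Also $\sum_{j\in P_0}a_j\ge S/(8hbM)\ge12$. By (2.7), for $j\in P_1$ we have $\tau_j\ge\tau_l+3\varepsilon T_l$, and so $\chi_t(\tau_j')\ge\varepsilon T_l$.

All terms of (2.11) are nonnegative at $\zeta=-r$. Induction on $i$ gives $z_k(-r,t)\ge2^i\varepsilon^2T_l/r$ on $P_{2i+1}$. Fix $\bar k\in P_{2h+1}$. Then
$$z_{\bar k}(-r,t)\ge2^h\kappa^{-7}T. \tag{2.13}$$

*On $|\zeta|\le R$.* We have $|W|\ge S/(bM)\ge K$. Refine the partition in Lemma 2.1(iii) to $Q\le18bMK$ intervals $J_1,\dots,J_Q$, listed in order, of length at most $2|W|/K$. For $k\in J_i$,
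$$\sum_{j\in J_i,\,j<k}H_{kj}\,|{-\zeta}+\lambda_j\zeta^2|\le2R\,|J_i|\,v(J_i)\le\frac12.$$
Let $E_0=T$, and let $E_i$ be $T$ plus the maximum of $|z_j(\zeta,t)|$ over $J_1\cup\dots\cup J_i$. Using $\chi_t\le T$, (2.5) and (2.11), we get
$$\max_{k\in J_i}|z_k(\zeta,t)|\le2\kappa^3(2R+2\varepsilon)E_{i-1}\le\kappa^3E_{i-1}.$$
Thus $E_i\le\kappa^4E_{i-1}$, and
$$|z_{\bar k}(\zeta,t)|\le\kappa^{4Q}T,\qquad|\zeta|\le R. \tag{2.14}$$

*On $m+\Sigma$.* By (2.9), some $t$ in (2.12) satisfies $\|z_{\bar k}(\cdot,t)\|_{L^2(D)}\le\varepsilon^{-1/2}\kappa^3T$. For this $t$, the mean value inequality on discs of radius $\varepsilon$ gives
$$|z_{\bar k}(\zeta,t)|\le\varepsilon^{-3/2}\kappa^3T\le\kappa^6T,\qquad\zeta\in m+\Sigma. \tag{2.15}$$

**The contradiction.** Apply Lemma 1.1 to $f(\zeta)=z_{\bar k}(m+\zeta,t)$, with radius $R/2$, $B_0=\kappa^6T$, $B_1=\kappa^{4Q}$ and $x=r+m\le2r$. Its hypotheses follow from (2.10), (2.14) and (2.15). By the choice of $K$,
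$$2Q(4r/R)^{1/p}\le\Lambda^{4/\delta}K^{1-2/p}=1.$$
Hence $z_{\bar k}(-r,t)\le\kappa^{10}T$. Together with (2.13), this gives $2^h\le\kappa^{17}$, contrary to $h\ge25\log\kappa$. □

For the converse we need an inequality that replaces the objective function of convex minimization. Given $\eta\in(0,1]$ and a sequence $x=(x_l)_{l\ge0}$, put
$$\|x\|_\eta^2=\sum_le^{2\eta l}\|x_l\|^2,\qquad\hat x(\omega)=\sum_lx_lz^l,\qquad z=e^{\eta-\mathrm i\omega}.$$
The complexified inner product is linear in its first argument.

**Lemma 2.3.** *There are $c,C>0$, depending only on $\phi$, and for each $\eta\in(0,1]$ a function $\Xi$ on $[-\pi,\pi]$ with*
$$\operatorname{Re}\Xi(\omega)\ge c|\omega|,\qquad\big|\Xi(\omega)-|\omega|\sin\phi-\mathrm i\omega\cos\phi\big|\le C(\eta+\omega^2), \tag{2.16}$$
*such that the following holds. If $\mathcal A$ is $\phi$-sectorial, $0\in\mathcal A0$, $g_l\in\mathcal Aw_l$ and $\|w\|_\eta+\|g\|_\eta<\infty$, then*
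$$\operatorname{Re}\int_{-\pi}^{\pi}\Xi\,\langle\hat w,\hat g\rangle\,d\omega\ge0. \tag{2.17}$$

*Proof.* Put $\Psi(\omega)=\sqrt{\eta^2+\omega^2\sin^2\phi}+\mathrm i\omega\cos\phi$ and $\omega_j=\omega+2\pi j$, and define
$$\Xi(\omega)=\sum_{j\in\mathbb Z}\frac{2(\cosh\eta-\cos\omega)}{\eta^2+\omega_j^2}\cdot\frac{\Psi(\omega_j)}{1+\Psi(\omega_j)}.$$
Every term has nonnegative real part, and the terms with $j\ne0$ sum to $O(\eta^2+\omega^2)$. For $j=0$, the first factor is at least $4/\pi^2$ and equals $1+O(\eta^2+\omega^2)$. Since $|\Psi|^2=\eta^2+\omega^2$, we obtain (2.16).

As $\Xi$ is bounded, it suffices to prove (2.17) for finitely supported sequences. By approximation and translation, we may take $\mathcal A$ Lipschitz with $\mathcal A0=0$. Compress $\mathcal A$ to the span of the $w_l$, mollify, and subtract the value at $0$. These operations preserve (1.1). So we may assume that the space is finite-dimensional and that $\mathcal A$ is smooth, with bounded derivative satisfying (1.2).

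For a Schwartz function $Y$ with values in this space, define on $\mathbb R\times[0,\infty)$
$$X(t,s)=\frac1{2\pi}\int_{\mathbb R}e^{(\mathrm i\omega-\eta)t-\vartheta(\omega)s}\,\hat Y(\omega)\,d\omega,\qquad\vartheta=\frac{\eta\cos\phi+\operatorname{Re}\Psi}{\sin\phi},$$
$$U_1=e^{2\eta t}(X_t\sin\phi+X_s\cos\phi),\qquad U_2=e^{2\eta t}(X_s\sin\phi-X_t\cos\phi).$$
The identity $(\vartheta^2-\omega^2-\eta^2)\sin\phi=2\eta\vartheta\cos\phi$ gives $\partial_tU_1+\partial_sU_2=0$. With $B=\mathcal A'(X)$, inequality (1.2) therefore implies
$$\partial_t\langle\mathcal AX,U_1\rangle+\partial_s\langle\mathcal AX,U_2\rangle=\langle BX_t,U_1\rangle+\langle BX_s,U_2\rangle\ge0.$$
The function $e^{\eta t}X$ and its derivatives decrease rapidly, and $\|\mathcal AX\|\le\operatorname{Lip}(\mathcal A)\|X\|$. We may thus integrate over the half-plane. Writing $\Psi$ also for the Fourier multiplier, we have $-U_2(t,0)=e^{\eta t}\Psi Y(t)$. Hence
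$$\int_{\mathbb R}\big\langle\Psi Y,\ e^{\eta t}\mathcal A(e^{-\eta t}Y)\big\rangle\,dt\ge0. \tag{2.18}$$
By density, (2.18) holds for all $Y\in H^1(\mathbb R)$.

Set $\tilde w(t)=e^{\eta t}w_l$ and $\tilde g(t)=e^{\eta t}g_l$ for $|t-l|<1/2$, and let both vanish for $t<-1/2$. Take $Y=(1+\Psi)^{-1}\tilde w\in H^1(\mathbb R)$. Since $\Psi Y=\tilde w-Y$, monotonicity and (2.18) give $\int\langle\Psi Y,\tilde g\rangle\,dt\ge0$.

The Fourier transforms of $\tilde w$ and $\tilde g$ are $\hat w$ and $\hat g$ times a common factor, whose squared modulus is $2(\cosh\eta-\cos\omega)/(\eta^2+\omega^2)$. Plancherel's theorem and periodization now give (2.17). □

Let $\alpha,\rho,\beta,\sigma\in(0,1)$. We use the following parameters of period $b$. Put $\lambda_k=\sigma/L$. Put $\beta_k=\beta$ if $k\equiv1\pmod b$, and $\beta_k=0$ otherwise. For $k\equiv i\pmod b$ with $1\le i<b$, put
$$\theta_{i,k}=\frac{(1-\rho^\alpha)\rho^{i(1-\alpha)}}{1+\rho^i},\qquad\theta_{b,k}=\frac1{1+\rho^i}. \tag{2.19}$$
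All other coefficients are zero. Any two indices are joined by at most one path of nonzero weight, and every edge weight is at most $1$. The run is therefore $1$-stable. Only one iteration per period needs to evaluate the operators.

**Theorem 2.4.** *Let $0<\alpha<p-1$. There are $\rho,\beta,\sigma\in(0,1)$ and $c,C>0$, depending only on $\phi$ and $\alpha$, with the following property. Let $b\in\mathbb N$ and $\rho_*=\rho^{b-1}$. For every problem in $\mathcal P(\phi,L,\kappa)$, Algorithm 2.1 with the parameters above satisfies*
$$\|y_{bl}-z^*\|\le\frac{C\kappa}{\rho_*}\exp\Big(-c\,l\,\min\Big\{\rho_*,\ \frac{\rho_*^{-\alpha}}\kappa\Big\}\Big)\|x_0-z^*\|,\qquad l\ge0.$$

*Proof.* Translate so that $z^*=0$, and absorb $\lambda_k$ into the operators. Then $\mathcal F$ is $\sigma$-Lipschitz and $\mathcal F+\mathcal G$ is $m$-strongly monotone, where now $m=\sigma/\kappa$.

Write $x_l=y_{bl}$ and $\rho_i=\rho^i$. In this proof, $w_l$ and $g_l$ denote the vectors computed from $x_l$. For $\sigma\le1/2$,
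$$w_l=x_l-g_l+e_l,\qquad e_l=\mathcal Fw_l-\mathcal Fx_l,\qquad\|e_l\|\le2\sigma\|g_l\|.$$
Moreover, $g_l$ is a Lipschitz function of $x_l$ that vanishes at $0$. One period of the algorithm is the case $t=1$ of
$$v_{i,l}=\frac{v_{i,l-1}-(1-\rho^\alpha)\rho_i^{1-\alpha}\beta g_l}{1+\rho_i}\quad(1\le i<b),\qquad x_{l+1}=x_l-\beta g_l+t\sum_iv_{i,l}. \tag{2.20}$$
We consider all $t\in[0,1]$ and all initial states $Y_0$, where $Y_l=(x_l,v_{1,l-1},\dots,v_{b-1,l-1})$ has the sum norm. Put
$$\eta=\eta_t=c_2\,t\min\{\rho_*,\,m\rho_*^{-\alpha}\},$$
where the small constant $c_2$ will be chosen last.

**The filter.** Let
$$E(\zeta)=1+t(1-\rho^\alpha)\sum_{i=1}^{b-1}\frac{\rho_i^{1-\alpha}}{\rho_i+\zeta}.$$
Telescoping gives $E(0)\ge t\rho_*^{-\alpha}$.

For $x>0$, the ratio $-\operatorname{Im}E(\mathrm ix)/\operatorname{Re}E(\mathrm ix)$ is a weighted mean of $0$ and the increasing numbers $x/\rho_i$. It is therefore at most its value for $t=1$ and $b=\infty$. Since $(1-\rho^\alpha)\sum_{i\le0}\rho_i^{-\alpha}=1$, that value is at most
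$$\sum_{i\in\mathbb Z}\frac{x\rho_i^{1-\alpha}}{\rho_i^2+x^2}\Big/\sum_{i\in\mathbb Z}\frac{\rho_i^{2-\alpha}}{\rho_i^2+x^2}.$$
These are Riemann sums of unimodal integrable functions of $\log(\rho_i/x)$. As $\rho\to1$, their quotient tends, uniformly in $x$, to
$$\int_0^\infty\frac{s^{-\alpha}\,ds}{1+s^2}\Big/\int_0^\infty\frac{s^{1-\alpha}\,ds}{1+s^2}=\tan\frac{\alpha\pi}2.$$
Fix $\psi$ with $\alpha\pi/2<\psi<\pi/2-\phi$. By the maximum principle, we can fix $\rho$ so that $|\arg E|\le\psi$ on $\operatorname{Re}\zeta\ge0$, for all $b$ and $t$.

From now on, $E$ stands for $E(1-z)$. Passing from $\zeta=1-e^{-\mathrm i\omega}$ to $\zeta=1-z$ changes each term by a factor $1+O(c_2)$, and the original terms lie in one quadrant. Also $\operatorname{Re}(\rho_i+1-z)\ge\rho_i/2$ when $c_2$ is small. Thus, for a fixed $\psi'\in(\psi,\pi/2-\phi)$ and small $c_2$,
$$|E|\ge1,\qquad|\arg E|\le\min\{\psi',\,C|\omega|/\rho_*\},\qquad|E|\le C/|\omega|.$$
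If $|\omega|\le\rho_*$, then $|1-z|\le C\rho_*$, and so $|E|\ge ct\rho_*^{-\alpha}$.

**A frequency estimate.** Let $t>0$, $P=(z^{-1}-1)/E$ and $\Xi_1=\Xi+\delta\rho_*$, where $\delta>0$ is small. Since $z^{-1}-1=\mathrm i\omega+O(\eta+\omega^2)$, (2.16) gives
$$|E|\operatorname{Re}(\Xi\bar P)\ge c\omega^2-C(\eta^2+|\omega|^3),\qquad|E|\,|\operatorname{Re}P|\le C(\eta+\omega^2/\rho_*).$$
The first inequality uses $\phi+\psi'<\pi/2$. Also $|E||P|^2\le C(\omega^2+\eta^2)$. Fix $\delta$ and $\omega_0>0$ small. For $|\omega|\le\omega_0$ we obtain
$$\operatorname{Re}(\Xi_1\bar P)\ge c|P|^2+\frac{c\omega^2-C\eta\rho_*}{|E|}\ge c|P|^2-Cc_2\rho_*m.$$
For the last step, the fraction is nonnegative when $|\omega|\ge\rho_*$ and $c_2$ is small. Otherwise we use $|E|\ge ct\rho_*^{-\alpha}$.

For $|\omega|\ge\omega_0$, the quantities $|P|$ and $\operatorname{Re}\Xi_1$ lie between positive constants, and $\Xi_1$ is bounded. So we can fix a small $\beta$ such that, for all $\omega$,
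$$\beta\operatorname{Re}(\Xi_1\bar P)+|P|^2\operatorname{Re}\Xi_1\ge c_1|P|^2-Cc_2\rho_*m. \tag{2.21}$$
The constants $\beta,\delta,c_1,C$ do not depend on $\sigma$ or on sufficiently small $c_2$.

**An a priori bound.** Suppose that $t>0$ and $\|Y\|_\eta<\infty$. Transforming (2.20) gives $P\hat x=-\beta\hat g+\hat d$, where
$$\hat d=\frac1E\Big(\frac{x_0}z+t\sum_i\frac{v_{i,-1}}{\rho_i+1-z}\Big).$$
Let $\Delta=\sup_\omega\|\hat d\|$. Then $\Delta\le2\|Y_0\|/\rho_*$. Strong monotonicity, Lemma 2.3 and (2.21) imply
$$\begin{aligned}\delta\rho_*m\|w\|_\eta^2&\le\frac1{2\pi}\operatorname{Re}\int_{-\pi}^\pi\Xi_1\langle\hat x-\hat g+\hat e,\hat g\rangle\,d\omega\\&\le-(c_1-C\sigma)\|g\|_\eta^2+Cc_2\rho_*m\|x\|_\eta^2+C\Delta(\|x\|_\eta+\Delta).\end{aligned}$$
Now $\|w\|_\eta^2\ge\frac12\|x\|_\eta^2-4\|g\|_\eta^2$ and $m\le\sigma$. Fixing $\sigma$ and then $c_2$ small, we conclude that
$$\|x\|_\eta\le\frac{C\Delta}{\rho_*m}. \tag{2.22}$$
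Together with (2.20), this gives
$$\|Y\|_\eta^2\le C_*\|Y_0\|^2, \tag{2.23}$$
where $C_*$ may depend on $b$ and $\kappa$ but not on $t$.

**Continuation.** Call $t$ *good* if $\|Y\|_{\eta_t}<\infty$ for every initial state. Strong monotonicity gives
$$\|x_l-g_l\|^2\le\|x_l\|^2-(1-\sigma^2)\|x_l-w_l\|^2-2m\|w_l\|^2.$$
So at $t=0$ the sequence $x_l$ contracts geometrically. Hence $0$ is good and satisfies (2.23), after enlarging $C_*$.

If $t$ is good, apply (2.23) from each starting index $j\le l$ and sum over $j$. This gives
$$(l+1)e^{2\eta_tl}\|Y_l\|^2\le C_*^2\|Y_0\|^2.$$
Thus $e^{\eta_tl_0}\|Y_{l_0}\|\le\frac14\|Y_0\|$ for $l_0=\lceil16C_*^2\rceil$.

The one-period maps in (2.20) are uniformly Lipschitz and fix $0$. The maps for $t$ and $t'$ differ at $Y$ by at most a constant times $|t-t'|\,\|Y\|$. Hence, for all $t'$ within a fixed distance of a good $t$, every trajectory for $t'$ satisfies $e^{\eta_{t'}l_0}\|Y_{l_0}\|\le\frac12\|Y_0\|$. Such $t'$ are good, and after finitely many steps we reach $t=1$.

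For Algorithm 2.1 we have $v_{i,-1}=0$, so $\Delta\le\|x_0\|$. The theorem follows from (2.22) at $t=1$. □

## 3. Comparison of different numbers of inertial terms

Theorem 2.4 shows that each extra term multiplies the guaranteed rate per period by $\rho^{-\alpha}$, until $\rho_*$ is of order $\kappa^{-1/(1+\alpha)}$. Theorem 2.2 shows that almost this many terms are needed for any polynomial gain.

**Corollary 3.1.** *Fix $M\ge1$ and $\gamma\in(1/p,1)$. Let $b(\kappa)$ be the least $b$ such that, for every problem in $\mathcal P(\phi,L,\kappa)$ and every $x_0$, some $M$-stable run of Algorithm 2.1 with $b$ terms halves the distance to $z^*$ within $\kappa^\gamma$ iterations. There are $c,C>0$, depending only on $\phi,\gamma,M$, such that for all large $\kappa$,*
$$c\,\frac{\log\kappa}{\log\log\kappa}\le b(\kappa)\le C\log\kappa.$$

*Proof.* The first inequality follows from Theorem 2.2. For the second, choose $\alpha<p-1$ with $1/(1+\alpha)<\gamma$, and take the least $b$ with $\rho^{b-1}\le\kappa^{-1/(1+\alpha)}$. Then $b=O(\log\kappa)$, and Theorem 2.4 halves the error in $O(\kappa^{1/(1+\alpha)}\log^2\kappa)$ iterations. □

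Without strong monotonicity, one problem serves for all $b$ and $M$ at once.

**Corollary 3.2.** *There are a $1$-Lipschitz $\phi$-sectorial map $\mathcal F$ on a separable Hilbert space, with a unique zero, and a point $x_0$ with the following property. Take $L=1$ and $\mathcal G=0$. Every run of Algorithm 2.1 from $x_0$, with any finite $b$ and with (2.2) for some finite $M$, satisfies $\|\mathcal Fy_k\|\ge k^{-1-o(1)}$.*

*Proof.* Let $\mathcal F_n$ be the map (2.4) for $\kappa=2^n\ge\kappa_0$. Take the Hilbert direct sum of the maps $x\mapsto n^{-1}\mathcal F_n(nx)$, starting the $n$th component at $(1/n,0,0)$. A run restricts to each component with the same coefficients.

Given $k$, choose the least $n$ for which Theorem 2.2 applies to $k$. Then $2^n=k^{1+o(1)}$. Strong monotonicity of that component gives $\|\mathcal Fy_k\|\ge2^{-n}/(2n)$. □

The nonlinear coupling in (2.4) is essential, as the next result shows.

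**Proposition 3.3.** *There are $\gamma_0<1$ and $C$, depending only on $\phi$, with the following property. For all $L$ and $\kappa$, some $1$-stable parameter sequence with $b=1$ halves the error within $C\kappa^{\gamma_0}$ iterations on every problem in $\mathcal P(\phi,L,\kappa)$ with $\mathcal F$ affine and $\mathcal G=0$.*

*Proof.* Take $L=1$, $\beta_k=1$ and a small constant stepsize $\lambda$. For $\zeta$ in the numerical range of the linear part of $\mathcal F$, put $s=\lambda\zeta(1-\lambda\zeta)$. Then $\lambda/(2\kappa)\le|s|\le2\lambda$ and $\operatorname{Re}s\ge\frac12|s|\cos\phi$.

A *cycle* of length $n$ starts at rest and uses $\theta_{1,k}=1$, except that its last coefficient is $0$. By (2.1), its error polynomial is $f_n(s)=\sum_lc_l(-s)^l$, where $c_0=1$, $c_1=n(n+1)/2$ and
$$0\le c_l\le2^l\binom{n+l}{2l}\le\frac{(3n)^{2l}}{(2l)!}.$$
Hence $\log|f_n(s)|\le3n\sqrt{|s|}$. Moreover, $\log|f_n(s)|\le-cn^2|s|$ if $n^2|s|\le c_*$, where $c,c_*>0$ depend only on $\phi$.

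Take $\lambda\le c_*/2$, and let $J$ be the largest integer with $4^J\lambda/(2\kappa)\le c_*$. For $q\in[3/2,2)$, put $A_q=\sum_{j\ge1}2^{-(2-q)j}$. For each $0\le j\le J$, run $\lceil2^{q(J-j)}\rceil$ cycles of length $2^j$. Add $\lceil A_q2^{qJ}\rceil$ cycles of length $1$.

Given $s$, let $i\in[0,J]$ be the largest integer with $4^i|s|\le c_*$. The cycles of length at most $2^i$ contribute at most $-c'A_q2^{q(J-i)}$ to the logarithm of the modulus of the product. The other cycles contribute at most $C'2^{q(J-i)}$. Here $c'$ and $C'$ do not depend on $q$.

Choose $q$ so close to $2$ that $c'A_q\ge C'+\log5$. The product then has modulus at most $1/5$, and Lemma 1.2 shows that the error is halved. The total length is $O(2^{qJ})=O(\kappa^{q/2})$. □

**Remark 3.4.** Theorems 2.2 and 2.4, with $\phi=\pi/n$, also hold for $n$-cyclically monotone operators, $n\ge3$.

For the upper bound, the Yosida approximations of a maximal monotone, $n$-cyclically monotone operator are again $n$-cyclically monotone. Averaging the cyclic inequality over the polygons $(\gamma(t\pm2\pi j/n))_j$ in an ellipse gives (1.1).

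For the lower bound, the linear map $\mathcal A_0$ is $n$-cyclically monotone [4]. Given an $n$-cycle, let $\Delta=\sum_j\|x_j-x_{j+1}\|^2$. The map $mI$ contributes $\Delta/\kappa$ to the cyclic sum. By the discrete Wirtinger inequality, $\mathcal E$ contributes at least $-\varepsilon\Delta/\sin\phi=-\Delta/(2\kappa)$. Hence (2.4) is $n$-cyclically monotone.

**Remark 3.5.** The self-adaptive stepsizes in [13] are bounded by $\lambda_1+\sum_kd_k$, where $d_k$ are their summable increments. Runs of that method started at rest are therefore covered by Theorem 2.2, with $L$ the reciprocal of this bound and $M$ as in (2.2). The proof uses only $a_k,\lambda_k\in[0,1/L]$. Setting $\lambda_k=0$ while keeping $a_k$ shows that it also covers multi-inertial forward steps $y_k=u_k-a_k\mathcal Fu_k$.

## 4. Conclusion

For stable nonnegative inertia on sectorial inclusions, no fixed number of terms gives polynomial acceleration, even if the coefficients are tuned to the problem. The required number lies between constant multiples of $\log\kappa/\log\log\kappa$ and $\log\kappa$. This contrasts with convex minimization and with affine equations, where one term suffices.

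We have not closed the factor $\log\log\kappa$ between the two bounds. The lower bound also says nothing about signed coefficients, or about runs whose stability constant is a positive power of $\kappa$.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[3] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, *On lower and upper bounds in smooth and strongly convex optimization*, J. Mach. Learn. Res. **17** (2016).

[4] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. **18**, Part 1 (1970), 1–9.

[5] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020.

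[6] D. Blackwell, *Finite non-homogeneous chains*, Ann. of Math. **46** (1945), 594–599.

[7] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[8] P. L. Combettes and L. E. Glaudin, *Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods*, SIAM J. Optim. **27** (2017), 2356–2380.

[9] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. **38** (2017), 649–655.

[10] G. Dahlquist, *Convergence and stability in the numerical integration of ordinary differential equations*, Math. Scand. **4** (1956), 33–53.

[11] Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho and T. M. Rassias, *MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications*, J. Global Optim. **73** (2019), 801–824.

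[12] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[13] P. Inkrong and P. Cholamjiak, *A forward-backward-forward method for variational inclusion problem and applications*, J. Nonlinear Convex Anal. **26** (2025), 3041–3052.

[14] J. Lee, E. K. Ryu and C. Yun, *Nesterov acceleration with operator decomposition*, arXiv:2604.11105.

[15] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[16] J. Liang, *Convergence Rates of First-Order Operator Splitting Methods*, Doctoral Dissertation, Normandie Université, 2016.

[17] J. Lucas, S. Sun, R. Zemel and R. Grosse, *Aggregated momentum: stability through passive damping*, ICLR, 2019.

[18] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418.

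[19] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control **42** (1997), 819–830.

[20] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[21] W. Niethammer and R. S. Varga, *The analysis of k-step iterative methods for linear systems from summability theory*, Numer. Math. **41** (1983), 177–206.

[22] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, U.S.S.R. Comput. Math. Math. Phys. **4** (1964), 1–17.

[23] C. Poon and J. Liang, *Trajectory of alternating direction method of multipliers and adaptive acceleration*, Adv. Neural Inf. Process. Syst. **32** (2019), 7355–7363.

[24] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[25] R. Romanov, *Order problem for canonical systems and a conjecture of Valent*, Trans. Amer. Math. Soc. **369** (2017), 1061–1078.

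[26] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[27] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
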